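\documentclass[a4paper,oneside,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand\epsilon\varepsilon
\renewcommand\phi\varphi
\renewcommand\geq\geqslant
\renewcommand\leq\leqslant

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmq}{Remark}[section]

\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Sharp HWI inequalities in discrete product spaces\\ via maximum-entropy couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best dimension-free bound on the relative entropy $H$ with respect to the uniform measure on the discrete hypercube, given upper bounds on the transport distance $W_1$ and on the Fisher information $I$. We also give a dimensional version, which is asymptotically sharp. Both imply $H\leq W_1\arsinh(I/(4W_1))$, which improves the HWI inequality of Courtade and Fathi and removes its restriction on the ratio $I/W_1$. The main tool is a discrete analogue of Hadamard's determinant inequality, satisfied by the optimal coupling of largest entropy. It reduces the asymptotically optimal HWI inequality for powers of any finite reversible Markov chain to a problem on one factor. For discrete tori we prove $H\leq W_2\sqrt{I}$, whose constant is the best one valid for all side lengths and dimensions.
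\end{abstract}

\section{Introduction}

An HWI inequality controls the relative entropy $H$ by a transport distance $W$ and the Fisher information $I$. The prototype is due to Otto and Villani \cite{OV}. For the standard Gaussian measure $\gamma$ it reads
\begin{equation}\label{eq:gauss}
H(\nu|\gamma)\leq W_2(\nu,\gamma)\sqrt{I(\nu|\gamma)}-\frac12W_2(\nu,\gamma)^2,
\end{equation}
and it refines the logarithmic Sobolev inequality. The purpose of this paper is to find the optimal inequality of this kind on the discrete hypercube, by a method that applies to other finite product spaces.

Most discrete versions of \eqref{eq:gauss} have been deduced from convexity of the entropy along suitable curves of measures. Those of Erbar and Maas \cite{EM} and of Kraaij \cite{Kra} involve dynamically defined transport costs. That of Gozlan, Roberto, Samson and Tetali \cite{GRST} involves a weak cost, evaluated on a coupling built one coordinate at a time. Courtade and Fathi \cite{CF} obtained inequalities with ordinary Wasserstein distances, by transposing to random walks a proof of \eqref{eq:gauss} found by Y.~Wu \cite{Wu}. Their main theorem states that for the uniform measure on $\{0,1\}^N$,
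\begin{equation}\label{eq:CF}
H\leq2\sqrt{W_1I}-2W_1\qquad\text{provided that }I\geq4W_1.
\end{equation}
To our knowledge, this is the best result stated so far that involves these three quantities together. Sharp bounds are known when only one of $I$ and $W_1$ is used: the modified logarithmic Sobolev inequality of Bobkov and Tetali \cite{BT} and its nonlinear form due to Polyanskiy and Samorodnitsky \cite{PS} for the former, and the bound coming from Fano's inequality (see \cite{PW}) for the latter.

Our main result, Theorem \ref{thm:cube}, gives a function $\Phi_N$, defined by a one-variable maximization, such that every probability measure on $\{0,1\}^N$ with finite Fisher information satisfies
\begin{equation}\label{eq:intro}
H\leq\Phi_N(W_1,I)\leq W_1\arsinh\left(\frac{I}{4W_1}\right).
\end{equation}
Here $I$ is the entropy production of the walk that flips each coordinate at rate one. The first bound is asymptotically attained when $N\to\infty$ and the constraints on $W_1$ and $I$ are any fixed positive multiples of $N$. Moreover, $\sup_N\Phi_N$ is exactly the smallest nondecreasing function of $(W_1,I)\in(0,\infty)^2$ that bounds $H$ in all dimensions. The closed form on the right of \eqref{eq:intro} is already strictly better than \eqref{eq:CF}, and it improves on \cite{BT} for every value of $I/W_1$.

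The proof is by tensorization, which meets an obstacle absent from logarithmic Sobolev and transport-entropy inequalities. Coupling the coordinates one after the other bounds the transport distance from above by a sum of one-dimensional distances, whereas an HWI inequality calls for a bound from below. We start instead from a coupling that is optimal on the whole product, and choose the one of largest entropy. In Section \ref{sec:tensor} we show that it splits the entropy in the required way, and that this loses nothing at leading order in $N$. Section \ref{sec:cube} treats the hypercube. In Section \ref{sec:torus} we prove $H\leq W_2\sqrt I$ on discrete tori of any dimension, which improves the second theorem of \cite{CF}.

\begin{rmq}
Selecting an optimal coupling by an entropy criterion is not a new idea. It is what happens in the zero-temperature limit of the Schr\"odinger problem, which L\'eonard \cite{Leo} and Samson \cite{Sam} used to study geodesics and curvature on graphs. Entropy maximization over couplings also appears in work on sumset inequalities, see for instance \cite{NNZ}. The resampling step in the proof of Theorem \ref{thm:hadamard} is the conditionally independent copy familiar from \cite{ZY}, and the examples showing sharpness come from Wyner's soft covering argument \cite{Wyn,Cuff}.
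\end{rmq}

\section{Tensorization of HWI inequalities}\label{sec:tensor}

Let $E$ be a finite set and $m$ a probability measure on $E$ with full support. We fix jump rates $q(a,b)\geq0$ that are reversible for $m$, and a cost $c:E\times E\to[0,\infty)$ that vanishes on the diagonal. The reference measure on $E^N$ is $\mu=m^{\otimes N}$. For probability measures $\nu=\rho\mu$ and $\eta$ on $E^N$, we set
\begin{align*}
H(\nu|\mu)&=\sum_x\rho(x)\log\rho(x)\,\mu(x),\\
I(\nu|\mu)&=\frac12\sum_{x}\sum_{i=1}^N\sum_{b\in E}\big(\rho(x^{i,b})-\rho(x)\big)\big(\log\rho(x^{i,b})-\log\rho(x)\big)q(x_i,b)\mu(x),\\
\T(\nu,\eta)&=\min_{X\sim\nu,\,Y\sim\eta}\ \sum_{i=1}^N\E[c(X_i,Y_i)],
\end{align*}
where $x^{i,b}$ is $x$ with its $i$-th coordinate replaced by $b$. The expression $(s-t)(\log s-\log t)$ is $0$ if $s=t=0$ and $+\infty$ if exactly one of $s,t$ is zero, and terms with $q(x_i,b)=0$ are omitted. This expression is convex and homogeneous of degree one in $(s,t)$. Hence $I$ is convex in $\nu$, and for $X\sim\nu$ we have the standard identity (compare \cite{GLWY})
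\begin{equation}\label{eq:fisher}
I(\nu|\mu)=\sum_{i=1}^N\E\Big[I\big(\Law(X_i|X_{-i})\,\big|\,m\big)\Big],\qquad X_{-i}=(X_j)_{j\neq i}.
\end{equation}
We write $S(X)$ for the Shannon entropy and $S(X|Y)$ for the conditional Shannon entropy. The letter $H$ is reserved for relative entropy.

\subsection{A discrete Hadamard inequality}

The optimal couplings for $\T(\nu,\eta)$ form a nonempty compact set, so one of them maximizes the joint entropy $S(X,Y)$.

\begin{thm}\label{thm:hadamard}
Let $\nu,\eta$ be probability measures on $E^N$, and let $(X,Y)$ have maximal entropy among the optimal couplings for $\T(\nu,\eta)$. Then
\begin{equation}\label{eq:hadamard}
S(Y)-S(X)\leq\sum_{i=1}^N\big(S(Y_i|X_{-i})-S(X_i|X_{-i})\big).
\end{equation}
Consequently, there is a random pair $(\alpha,\beta)$ of probability measures on $E$, taking finitely many values, such that
\begin{gather}
H(\nu|\mu)-H(\eta|\mu)\leq N\,\E[H(\alpha|m)-H(\beta|m)],\label{eq:split1}\\
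N\,\E[\T(\alpha,\beta)]\leq\T(\nu,\eta),\qquad N\,\E[I(\alpha|m)]=I(\nu|\mu),\label{eq:split2}
\end{gather}
and $\E[\beta]$ is the average of the $N$ one-dimensional marginals of $\eta$.
\end{thm}

The name comes from the Euclidean case, which we mention only as motivation. Suppose that $Y=T(X)$, where $T$ is the gradient of a smooth, strongly convex function on $\R^N$. The two sides of \eqref{eq:hadamard}, written with differential entropies, are then $\E[\log\det DT(X)]$ and $\sum_i\E[\log\partial_iT_i(X)]$. They are ordered by Hadamard's inequality for positive definite matrices.

\begin{proof}
Fix $i$. Given $(X,Y)$, draw $X_i'$ according to $\Law(X_i|X_{-i},Y_i)$, and let $X'$ be $X$ with $X_i$ replaced by $X_i'$. Then $(X',Y_i)$ has the same law as $(X,Y_i)$. In particular $X'\sim\nu$ and $\E[c(X_i',Y_i)]=\E[c(X_i,Y_i)]$. The other terms of the cost are unchanged, so $(X',Y)$ is also an optimal coupling. By maximality,
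$$S(X_{-i},Y)+S(X_i|X_{-i},Y_i)=S(X',Y)\leq S(X,Y)=S(X_{-i},Y)+S(X_i|X_{-i},Y).$$
Together with the chain rule and the fact that conditioning reduces entropy, this gives
$$S(X|Y)\geq\sum_iS(X_i|X_{-i},Y)\geq\sum_iS(X_i|X_{-i},Y_i).$$
We also have $S(Y|X)\leq\sum_iS(Y_i|X)$ by subadditivity. Therefore
$$S(Y)-S(X)=S(Y|X)-S(X|Y)\leq\sum_i\big(S(Y_i|X_{-i},X_i)-S(X_i|X_{-i},Y_i)\big).$$
Expanding $S(X_i,Y_i|X_{-i})$ in the two possible orders shows that the $i$-th term equals $S(Y_i|X_{-i})-S(X_i|X_{-i})$. This proves \eqref{eq:hadamard}.

Now let $\alpha_i=\Law(X_i|X_{-i})$ and $\beta_i=\Law(Y_i|X_{-i})$. Adding $\sum_i\E[\log m(Y_i)-\log m(X_i)]$ to both sides of \eqref{eq:hadamard} yields
$$H(\nu|\mu)-H(\eta|\mu)\leq\sum_i\E[H(\alpha_i|m)-H(\beta_i|m)].$$
Given $X_{-i}$, the pair $(X_i,Y_i)$ is a coupling of $\alpha_i$ and $\beta_i$, so $\E[\T(\alpha_i,\beta_i)]\leq\E[c(X_i,Y_i)]$. Moreover $\E[\beta_i]=\Law(Y_i)$. In view of \eqref{eq:fisher}, it remains to take $(\alpha,\beta)=(\alpha_i,\beta_i)$ with $i$ uniform on $\{1,\dots,N\}$ and independent of $X$.
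\end{proof}

\subsection{Reduction to a single factor}

Finding the best HWI inequality on $E^N$ amounts to computing
$$\HH_N(W,J)=\sup\big\{H(\nu|\mu):\ \T(\nu,\mu)\leq W,\ I(\nu|\mu)\leq J\big\}.$$
For $w,j\geq0$, let $\Psi(w,j)$ be the supremum of $\E[H(\alpha|m)-H(\beta|m)]$ over all random pairs $(\alpha,\beta)$ of probability measures on $E$ that take finitely many values and satisfy
\begin{equation}\label{eq:constraints}
\E[\T(\alpha,\beta)]\leq w,\qquad\E[I(\alpha|m)]\leq j,\qquad\E[\beta]=m.
\end{equation}

\begin{thm}\label{thm:single}
For all $w,j>0$ and $N\geq1$ we have $\HH_N(Nw,Nj)\leq N\Psi(w,j)$, and
$$\lim_{N\to\infty}\frac1N\HH_N(Nw,Nj)=\Psi(w,j).$$
\end{thm}

\begin{rmq}\label{rmq:group}
Suppose that $E$ is an abelian group, $m$ is uniform, and $c$ and $q$ are translation invariant. Then the constraint $\E[\beta]=m$ can be dropped. Indeed, translating $\alpha$ and $\beta$ by the same independent uniform element enforces it, and changes none of the other expectations.
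\end{rmq}

\begin{proof}
The upper bound is Theorem \ref{thm:hadamard} with $\eta=\mu$. For the lower bound, let $(\alpha,\beta)$ satisfy \eqref{eq:constraints}. Replacing it by $(m,m)$ with a small probability changes the objective arbitrarily little, so we may assume that both inequalities in \eqref{eq:constraints} are strict.

Set $r=\E[H(\beta|m)]$, fix $\delta>0$, and let $M=\lceil e^{N(r+2\delta)}\rceil$. Take independent copies $(\alpha_{ki},\beta_{ki})$ of $(\alpha,\beta)$ for $k\leq M$ and $i\leq N$, and form the random measures
$$\nu_k=\bigotimes_{i=1}^N\alpha_{ki},\qquad\eta_k=\bigotimes_{i=1}^N\beta_{ki},\qquad\nu=\frac1M\sum_{k=1}^M\nu_k,\qquad\eta=\frac1M\sum_{k=1}^M\eta_k.$$
By convexity, \eqref{eq:fisher} and the use of product couplings,
\begin{equation}\label{eq:code1}
I(\nu|\mu)\leq\frac1M\sum_{k,i}I(\alpha_{ki}|m),\qquad\T(\nu,\eta)\leq\frac1M\sum_{k,i}\T(\alpha_{ki},\beta_{ki}).
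\end{equation}
Since $\nu\geq\nu_k/M$ for each $k$, we also have
\begin{equation}\label{eq:code2}
H(\nu|\mu)=\frac1M\sum_k\int\log\frac{d\nu}{d\mu}\,d\nu_k\geq\frac1M\sum_{k,i}H(\alpha_{ki}|m)-\log M.
\end{equation}

Next we recall the soft covering argument, which shows that $\eta$ is close to $\mu$. The densities $g_k=d\eta_k/d\mu$ are independent, and $\E[g_k(y)]=1$ for each $y$ because $\E[\beta]=m$. Write $g_k=g_k'+g_k''$ with $g_k'=g_k\mathbf 1_{\{g_k\leq e^{N(r+\delta)}\}}$. Then $\Var(g_k'(y))\leq e^{N(r+\delta)}$. Centering the two parts separately, we get
$$\E\int\Big|\frac1M\sum_kg_k-1\Big|\,d\mu\leq\left(\frac{e^{N(r+\delta)}}{M}\right)^{1/2}+2\,\E\int g_1''\,d\mu.$$
The first term is at most $e^{-N\delta/2}$. The last expectation is the probability that
$$\sum_{i=1}^N\log\frac{\beta_{1i}(Y_i)}{m(Y_i)}>N(r+\delta),$$
where $Y$ has conditional law $\eta_1$ given $(\beta_{1i})_{i\leq N}$. The summands are i.i.d.\ with mean $r$, so this probability tends to zero. Thus $\|\eta-\mu\|_{TV}\to0$ in probability. Gluing an optimal coupling of $\nu$ and $\eta$ to a maximal coupling of $\eta$ and $\mu$ gives
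$$\T(\nu,\mu)\leq\T(\nu,\eta)+N\|\eta-\mu\|_{TV}\max c.$$

Each double sum in \eqref{eq:code1} and \eqref{eq:code2} has $NM$ bounded i.i.d.\ terms. By the law of large numbers, with probability tending to one we have $\T(\nu,\mu)\leq Nw$, $I(\nu|\mu)\leq Nj$ and
$$H(\nu|\mu)\geq N\big(\E[H(\alpha|m)]-r-3\delta\big).$$
Since $\delta$ and $(\alpha,\beta)$ were arbitrary, the lower bound follows.
\end{proof}

\section{The hypercube}\label{sec:cube}

We now take $E=\{0,1\}$ with $m$ uniform, $q(0,1)=q(1,0)=1$ and $c(a,b)=\mathbf 1_{a\neq b}$. Then $\T$ is the Wasserstein distance $W_1$ for the Hamming metric, and
$$I(\nu|\mu)=\frac12\sum_x\sum_{i=1}^N\big(\rho(x^i)-\rho(x)\big)\big(\log\rho(x^i)-\log\rho(x)\big)\mu(x),$$
where $x^i$ is the neighbor of $x$ in direction $i$. In this normalization, the sharp modified logarithmic Sobolev inequality is $H\leq I/4$.

We call $\alpha(1)-\alpha(0)$ the bias of a probability measure $\alpha$ on $\{0,1\}$. If the bias is $\pm u$ with $u\in[0,1]$, then $H(\alpha|m)=h(u)$ and $I(\alpha|m)=\iota(u)$, where
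$$h(u)=\int_0^u\artanh s\,ds,\qquad\iota(u)=2u\artanh u.$$
For $W,J\geq0$, let $\Phi_N(W,J)$ be the supremum of $n(h(u)-h(v))$ over all real numbers $n,u,v$ such that
\begin{equation}\label{eq:triples}
0\leq n\leq N,\qquad0\leq v\leq u<1,\qquad n(u-v)\leq2W,\qquad n\,\iota(u)\leq J.
\end{equation}
Since $h$ is convex and increasing, for given $n$ it is best to take $u$ and $u-v$ as large as allowed. Hence
$$\Phi_N(W,J)=\sup_{0<n\leq N}n\left[h(u_n)-h\left(\Big(u_n-\frac{2W}{n}\Big)_+\right)\right],\qquad u_n=\iota^{-1}(J/n).$$
We have $\Phi_N(W,J)=N\Phi_1(W/N,J/N)$. We write $\Phi_\infty=\sup_N\Phi_N$ for the same supremum taken over all $n>0$.

\begin{thm}\label{thm:cube}
Let $\mu$ be the uniform probability measure on $\{0,1\}^N$.
\begin{enumerate}
\item[(i)] Let $\nu,\eta$ be probability measures on $\{0,1\}^N$ with $I(\nu|\mu)<\infty$, and let $W=W_1(\nu,\eta)$. Then
$$H(\nu|\mu)-H(\eta|\mu)\leq\Phi_N\big(W,I(\nu|\mu)\big)\leq W\arsinh\left(\frac{I(\nu|\mu)}{4W}\right),$$
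where the last expression is $0$ if $W=0$. The choice $\eta=\mu$ gives \eqref{eq:intro}.
\item[(ii)] For all $w,j>0$, the ratio $\HH_N(Nw,Nj)/\Phi_N(Nw,Nj)$ tends to $1$ as $N\to\infty$.
\item[(iii)] For all $W,J>0$, we have $\sup_N\HH_N(W,J)=\Phi_\infty(W,J)$.
\end{enumerate}
\end{thm}

To compare with earlier results, take $\eta=\mu\neq\nu$ and put $R=I/(4W_1)$. Our closed-form bound is $H/W_1\leq\arsinh R$. The modified logarithmic Sobolev inequality is $H/W_1\leq R$, and \eqref{eq:CF} is $H/W_1\leq4\sqrt R-2$ for $R\geq1$. One may also read \eqref{eq:CF} with the entropy production $I/2$ of the walk with flip rate $1/2$, which gives the stronger bound $2\sqrt{2R}-2$ for $R\geq2$. All these bounds are at least
$$\psi(R)=\inf_{0<y\leq1}(yR-\log y)=\begin{cases}R&\text{if }R\leq1,\\1+\log R&\text{if }R\geq1,\end{cases}$$
and $\psi(R)>\arsinh R$ for all $R>0$, since $1+\sqrt2<e$.

Logarithmic growth in $R$, although not stated in \cite{CF}, can be extracted from the proof given there. If one uses the sharp decay rate of $I$ and skips the final simplification, that proof yields
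$$H/W_1\leq2s\artanh s+(1-s^2)R,\qquad0\leq s<1.$$
Comparing power series shows that $2s\artanh s\geq-\log(1-s^2)$, so this bound too is at least $\psi(R)$. In particular it gains nothing over $H\leq I/4$ when $R\leq1$. By contrast, Theorem \ref{thm:cube} always gives
$$I\geq4W_1\sinh\left(\frac{H}{W_1}\right)\geq4H+\frac{2H^3}{3W_1^2}.$$

\begin{rmq}
The function $\Phi_N$ interpolates between the two known dimensional bounds. As $W\to\infty$ it increases to $Nh(\iota^{-1}(J/N))$, which is the bound of \cite[Theorem 4]{PS}; here we use the concavity of $h\circ\iota^{-1}$, proved there. As $J\to\infty$ with $W\leq N/2$, it increases to $N$ times the binary entropy of $W/N$, which is the bound given by Fano's inequality \cite{PW}. We do not claim that $\HH_N=\Phi_N$ for fixed $N$.
\end{rmq}

\begin{rmq}
The closed form is accurate in both extreme regimes. By homogeneity, $\Phi_\infty(W,J)=W\phi(J/(4W))$ with $\phi(R)=\Phi_\infty(1,4R)\leq\arsinh R$. Take $n=2/(u-v)$ in the definition of $\phi(R)$. The choice $(u,v)=(\tanh R,0)$ gives $\phi(R)\geq R-R^3/6+O(R^5)$ as $R\to0$, which matches $\arsinh R$ up to $O(R^5)$. For large $R$, the choice $(u,v)=(1-\delta,1-2\delta)$ with $\delta=(\log R)/R$ is admissible, and gives $\phi(R)\geq\log R-\log\log R-o(1)$.
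\end{rmq}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
Consider a finitely valued random pair $(\alpha,\beta)$ of probability measures on $\{0,1\}$, with $\E[W_1(\alpha,\beta)]\leq w$ and $\E[I(\alpha|m)]\leq j<\infty$. Let $\sigma,\sigma'$ be their biases, and set $U=|\sigma|$ and $V=\min(|\sigma|,|\sigma'|)$. Then $U-V\leq|\sigma-\sigma'|=2W_1(\alpha,\beta)$ and $\iota(U)=I(\alpha|m)$. Lemma \ref{lem:mixture} below therefore gives
\begin{equation}\label{eq:onesite}
\E[H(\alpha|m)-H(\beta|m)]\leq\E[h(U)-h(V)]\leq\Phi_1(w,j).
\end{equation}
Applying this to the pair from Theorem \ref{thm:hadamard}, with $w=W/N$ and $j=I(\nu|\mu)/N$, proves the first inequality of (i).

The function $F(W,J)=W\arsinh(J/(4W))$ is homogeneous of degree one. It is nondecreasing in each variable, because $\arsinh$ is increasing and concave on $[0,\infty)$ and vanishes at $0$. Lemma \ref{lem:sinh} below says that $h(u)-h(v)\leq F((u-v)/2,\iota(u))$. Under \eqref{eq:triples} we thus have $n(h(u)-h(v))\leq F(W,J)$, which is the second inequality of (i).

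By \eqref{eq:onesite}, $\Psi\leq\Phi_1$. Conversely, let $(n,u,v)$ be admissible for $\Phi_1(w,j)$. Let $(\alpha,\beta)$ have biases $(u,v)$ or $(-u,-v)$ with probability $n/2$ each, and biases $(0,0)$ otherwise. This pair satisfies \eqref{eq:constraints}, and its objective is $n(h(u)-h(v))$. Hence $\Psi=\Phi_1$. This function is positive on $(0,\infty)^2$, so (ii) follows from Theorem \ref{thm:single}.

In (iii), the inequality $\sup_N\HH_N\leq\Phi_\infty$ follows from (i). For the reverse one, fix an integer $K\geq1$, and set $\epsilon=K/N$ for $N>K$. By (ii) with $(w,j)=(W/K,J/K)$, there are probability measures $\nu_N$ on $\{0,1\}^N$ such that
$$\epsilon W_1(\nu_N,\mu)\leq W,\qquad\epsilon I(\nu_N|\mu)\leq J,\qquad\epsilon H(\nu_N|\mu)\longrightarrow\Phi_K(W,J).$$
Let $\nu_N'=\epsilon\nu_N+(1-\epsilon)\mu$. By convexity, $W_1(\nu_N',\mu)\leq W$ and $I(\nu_N'|\mu)\leq J$. Arguing as in \eqref{eq:code2},
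$$H(\nu_N'|\mu)\geq\epsilon H(\nu_N|\mu)+\epsilon\log\epsilon+(1-\epsilon)\log(1-\epsilon),$$
and the right-hand side tends to $\Phi_K(W,J)$ as $N\to\infty$. Taking the supremum over $K$ proves (iii).
\end{proof}

It remains to establish the two lemmas. The first one says that nothing is gained by mixing several nonzero pairs of biases.

\begin{lem}\label{lem:mixture}
Let $w,j\in[0,\infty)$, and let $U,V$ be random variables such that $0\leq V\leq U\leq1$, $\E[U-V]\leq2w$ and $\E[\iota(U)]\leq j$. Then $\E[h(U)-h(V)]\leq\Phi_1(w,j)$.
\end{lem}

\begin{proof}
If $w=0$ or $j=0$, then $U=V$ almost surely and there is nothing to prove. Assume $w,j>0$. Let $G(w,j)$ be the supremum of $\E[h(U)-h(V)]$ under the stated constraints. It is attained, by weak compactness, since $h$ is continuous and $\iota$ is lower semicontinuous on $[0,1]$. From now on $(U,V)$ is a maximizer. As $\iota(1)=\infty$, we have $U<1$ almost surely.

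The function $G$ is bounded, concave and nondecreasing on $[0,\infty)^2$. It therefore has a supergradient $(2a,b)$ at $(w,j)$, with $a,b\geq0$. For $0\leq v\leq u<1$, this gives
$$h(u)-h(v)\leq G\Big(\frac{u-v}{2},\iota(u)\Big)\leq G(w,j)+a(u-v-2w)+b(\iota(u)-j).$$
Setting $\Lambda(u,v)=h(u)-h(v)-a(u-v)-b\,\iota(u)$, we deduce that
$$\Lambda(u,v)\leq G(w,j)-2aw-bj\leq\E[\Lambda(U,V)].$$
So $(U,V)$ is almost surely a maximizer of $\Lambda$ on $\{0\leq v\leq u<1\}$.

For fixed $u$, the unique maximizer in $v$ is $\min(u,\tanh a)$, and the maximal value is
$$g(u)=\int_0^u(\artanh s-a)_+\,ds-b\,\iota(u).$$
If $b$ were zero, $g$ would have no maximizer on $[0,1)$. Hence $b>0$, and $g'<0$ on $(0,\tanh a]$. For $\theta>a$,
$$g'(\tanh\theta)=(1-2b)\theta-a-b\sinh(2\theta).$$
This is strictly concave in $\theta$, so $g'$ has at most two zeros in $(0,1)$. Two distinct maximizers of $g$ in $(0,1)$ would be zeros of $g'$, and Rolle's theorem would give a third zero between them. Thus $g$ has at most one maximizer in $(0,1)$.

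It follows that $(U,V)$ equals some fixed $(u,v)$ with probability $n\in[0,1]$, and $(0,0)$ otherwise. The triple $(n,u,v)$ is admissible for $\Phi_1(w,j)$, and $G(w,j)=n(h(u)-h(v))$.
\end{proof}

\begin{lem}\label{lem:sinh}
For $0\leq v<u<1$,
$$(u-v)\sinh\left(\frac{2(h(u)-h(v))}{u-v}\right)\leq u\artanh u.$$
\end{lem}

\begin{proof}
Let $p=(u+v)/2$ and $w=(u-v)/2$. The argument of $\sinh$ is
$$A=\int_0^1\big(\artanh(p+wt)+\artanh(p-wt)\big)\,dt,$$
and the integrand is nonnegative. We use the convexity of $\sinh$ on $[0,\infty)$ and the identity
$$\sinh(\artanh x+\artanh y)=\frac{x+y}{\sqrt{(1-x^2)(1-y^2)}}.$$
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
(u-v)\sinh A\leq(u^2-v^2)\int_0^1\frac{dt}{Q(t^2)},
\end{equation}
where
$$Q(\tau)=\sqrt{\big((1-p)^2-w^2\tau\big)\big((1+p)^2-w^2\tau\big)}.$$
As the geometric mean of two positive affine functions, $Q$ is concave on $[0,1]$.

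Set $r=v/u$ and $k=(1+\sqrt{1-u^2})/2$, so that $u^2=4k(1-k)$ and $p^2=k(1-k)(1+r)^2$. At the endpoints we have
\begin{align*}
Q(0)&=1-p^2=k(1-r^2)+\big(1-k(1+r)\big)^2\geq k(1-r^2),\\
Q(1)&=\sqrt{1-u^2}\sqrt{1-v^2}\geq(2k-1)(1-r^2),
\end{align*}
where the last step uses $v\leq r$. By concavity, $Q(t^2)\geq(1-r^2)(k-(1-k)t^2)$. The right-hand side of \eqref{eq:jensen} is therefore at most
$$u^2\int_0^1\frac{dt}{k-(1-k)t^2}=2u\artanh z,\qquad z=\sqrt{\frac{1-k}{k}}.$$
Finally, $2z/(1+z^2)=u$, so $2\artanh z=\artanh u$.
\end{proof}

\section{The discrete torus}\label{sec:torus}

Let $E=\Z/L\Z$ with $L\geq3$, let $m$ be uniform, and let the walk jump to each of the two neighbors at rate one. We take $c=d^2$, where $d$ is the graph distance on $E$, and write $W_2=\sqrt{\T}$. With $e_1,\dots,e_N$ the coordinate vectors, the Fisher information on $E^N$ is
$$I(\nu|\mu)=\sum_x\sum_{i=1}^N\big(\nu(x+e_i)-\nu(x)\big)\big(\log\nu(x+e_i)-\log\nu(x)\big).$$
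For $N=1$, \cite[Theorem 4.1]{CF} states that $H\leq\sqrt2\,W_c\sqrt I$, where $W_c^2\geq W_2^2+W_1$ is the optimal transport cost for $d+d^2$. We show that the HWI inequality of the continuous torus holds on the lattice with no correction term.

\begin{thm}\label{thm:torus}
Let $\mu$ be the uniform probability measure on $(\Z/L\Z)^N$, with $L\geq3$ and $N\geq1$. For all probability measures $\nu,\eta$ on this space with $I(\nu|\mu)<\infty$,
$$H(\nu|\mu)-H(\eta|\mu)\leq W_2(\nu,\eta)\sqrt{I(\nu|\mu)}.$$
Even for $\eta=\mu$, the right-hand side cannot be multiplied by a constant $C<1$ independent of $L$ and $N$.
\end{thm}

\begin{rmq}
The factor $\sqrt2$ in \cite{CF} can be removed by noting that the walk used there has entropy production $I/2$. The substantial change is the removal of the linear term from the cost. In dimension one we keep the two-step scheme of \cite{Wu,CF}, but we regularize with a discrete Gaussian in place of the heat kernel.
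\end{rmq}

\begin{proof}
By \eqref{eq:split1}, \eqref{eq:split2} and the Cauchy--Schwarz inequality, it suffices to prove the inequality for $N=1$. Let $(X,Y)$ be an optimal coupling of $\nu$ and $\eta$. For $t>0$, let $Z$ be an independent integer-valued random variable with $\mathbb P(Z=k)$ proportional to $e^{-k^2/(2t)}$, and let $\bar Z$ be its class modulo $L$. We have
\begin{equation}\label{eq:ruzsa}
S(Y)+S(\bar Z)\leq S(Y,X+\bar Z)\leq S(X+\bar Z)+S(X-Y+\bar Z).
\end{equation}
The first inequality holds because $S(X+\bar Z|Y)\geq S(X+\bar Z|X,Y)=S(\bar Z)$. The second holds because $X+\bar Z$ and $X-Y+\bar Z$ determine $Y$.

Since $Z$ is centered, $H(\Law(k+Z)|\Law(Z))=k^2/(2t)$ for every $k\in\Z$. Denote by $\zeta_a$ the law of $a+\bar Z$, for $a\in E$. By data processing, $H(\zeta_a|\zeta_0)\leq d(a,0)^2/(2t)$. With $D=X-Y$, it follows that
$$S(D+\bar Z)-S(\bar Z)=\E[H(\zeta_D|\zeta_0)]-H\big(\Law(D+\bar Z)\,\big|\,\zeta_0\big)\leq\frac{W_2(\nu,\eta)^2}{2t}.$$
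Combining this with \eqref{eq:ruzsa} and Lemma \ref{lem:gauss} below, we obtain
$$H(\nu|\mu)-H(\eta|\mu)=S(Y)-S(X)\leq\frac{W_2(\nu,\eta)^2}{2t}+\frac t2I(\nu|\mu).$$
The infimum over $t>0$ is the desired bound.

Suppose now that $H(\nu|\mu)\leq CW_2(\nu,\mu)\sqrt{I(\nu|\mu)}$ for all $L$, $N$ and $\nu$. By Theorem \ref{thm:single}, $\Psi(w,j)\leq C\sqrt{wj}$ for all $w,j>0$ and all $L$. By Remark \ref{rmq:group}, all positive probability measures $\alpha,\beta$ on $\Z/L\Z$ then satisfy
$$H(\alpha|m)-H(\beta|m)\leq CW_2(\alpha,\beta)\sqrt{I(\alpha|m)}.$$
Let $f,g$ be smooth positive probability densities on $\R/\Z$, with $f$ nonconstant, and let $\alpha,\beta$ be their images under $x\mapsto\lfloor Lx\rfloor$. Then $W_2(\alpha,\beta)\leq LW_2(f,g)+1$. As $L\to\infty$, the relative entropies converge to their continuous counterparts, and $L^2I(\alpha|m)\to J:=\int(f')^2/f>0$. Hence
$$\int f\log f-\int g\log g\leq CW_2(f,g)\sqrt J.$$
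Take for $g$ the image of $f$ under $x\mapsto x-\epsilon(\log f)'(x)$, which is a diffeomorphism for small $\epsilon>0$. Then $W_2(f,g)\leq\epsilon\sqrt J$. By a change of variables, the left-hand side equals
$$\int f\log\big(1-\epsilon(\log f)''\big)=\epsilon J+O(\epsilon^2).$$
Letting $\epsilon\to0$ forces $C\geq1$.
\end{proof}

The last lemma replaces the de Bruijn identity, which is not available for this regularization. Its proof uses two known facts about the discrete Gaussian, a Bernoulli decomposition (see \cite{Kemp}) and a variance bound (see \cite{CKS}), whose derivations we recall.

\begin{lem}\label{lem:gauss}
Let $X\sim\nu$ take values in $\Z/L\Z$, with $I(\nu|m)<\infty$, and let $\bar Z$ be as above, independent of $X$. Then
$$S(X+\bar Z)-S(X)\leq\frac t2I(\nu|m).$$
\end{lem}

\begin{proof}
Sums involving $X$ are taken modulo $L$. We first show that if $B$ is an independent Bernoulli variable with parameter $\lambda\leq1/2$, then
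\begin{equation}\label{eq:bern}
S(X+B)+S(X-B)-2S(X)\leq\lambda(1-\lambda)I(\nu|m).
\end{equation}
Note that $\nu$ is positive, since its Fisher information is finite. For $s\in[0,1]$, let $G(s)$ be the Shannon entropy of $x\mapsto(1-s)\nu(x)+s\nu(x-1)$. The function
$$\kappa(s)=-G''(s)=\sum_x\frac{(\nu(x)-\nu(x-1))^2}{(1-s)\nu(x)+s\nu(x-1)}$$
is convex, and $\int_0^1\kappa=I(\nu|m)$. By convexity, its average over $[r,1-r]$ is at most its average over $[0,1]$ for $0\leq r<1/2$. Since $S(X-B)=S(X+1-B)=G(1-\lambda)$, the left-hand side of \eqref{eq:bern} equals
$$G(\lambda)+G(1-\lambda)-G(0)-G(1)=\int_0^\lambda\int_r^{1-r}\kappa(s)\,ds\,dr\leq I(\nu|m)\int_0^\lambda(1-2r)\,dr.$$
This proves \eqref{eq:bern}.

Let $\xi=e^{-1/(2t)}$. Jacobi's triple product identity states that, for $z\neq0$,
$$\sum_{k\in\Z}\xi^{k^2}z^k=\prod_{n\geq1}(1-\xi^{2n})(1+\xi^{2n-1}z)(1+\xi^{2n-1}z^{-1}).$$
Dividing by the value at $z=1$ shows that $Z$ has the law of $\sum_{n\geq1}(B_n-B_n')$, where all the variables are independent and $B_n,B_n'$ are Bernoulli with parameter $\lambda_n=\xi^{2n-1}/(1+\xi^{2n-1})<1/2$. Almost surely only finitely many of them are nonzero, and $\Var(Z)=2\sum_n\lambda_n(1-\lambda_n)$.

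For independent $X,A,A'$ in a finite abelian group, we have the inequality of Kaimanovich and Vershik \cite{KV},
$$S(X+A+A')-S(X+A)\leq S(X+A')-S(X).$$
It follows from data processing, because the two sides are the mutual informations of $A'$ with $X+A+A'$ and with $X+A'$. We apply it repeatedly to the partial sums of the series, and pass to the limit by continuity of the entropy on a finite set. With \eqref{eq:bern}, this gives
$$S(X+\bar Z)-S(X)\leq\sum_{n\geq1}\big(S(X+B_n)+S(X-B_n')-2S(X)\big)\leq\frac{\Var(Z)}{2}I(\nu|m).$$

It remains to check that $\Var(Z)\leq t$. By Poisson summation,
$$\sum_{k\in\Z}e^{-k^2/(2t)}=\sqrt{2\pi t}\,\sum_{k\in\Z}e^{-2\pi^2tk^2}.$$
The logarithmic derivative in $t$ of the left-hand side is $\Var(Z)/(2t^2)$. That of the right-hand side is at most $1/(2t)$, since the last sum decreases in $t$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Wu} Y. Wu, A simple transportation-information inequality, with applications to HWI inequalities and predictive density estimation. Manuscript; the argument is presented in \cite[Section 2]{CF}.
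\end{thebibliography}

\end{document}
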